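# A short proof of the iteration bound for a $P_*(\kappa)$-LCP algorithm based on a kernel function with a double barrier term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derbal and Kebbiche proved that a large-update interior-point algorithm for $P_*(\kappa)$-linear complementarity problems, based on a kernel function with parameter $q\ge1$, needs $O\big((1+2\kappa)q\sqrt n(\log\sqrt n)^{\frac{q+1}{q}}\log\frac n\epsilon\big)$ iterations. We give a short self-contained proof, with the same default step size and the same explicit bound on the inner iterations. We assume a fixed update parameter and a strictly feasible starting point whose proximity is below a threshold $\tau$, where $1\le\tau=O(n)$. One scalar Taylor inequality gives both the feasibility of the step and the decrease of the barrier function. As a complement, we show that the order of the bound is attained for the default step size when $\kappa=0$, and that an explicit longer step lowers the exponent $\frac{q+1}{q}$ to $\frac34+\frac1q$.

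*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 90C51, 65K05.

*Keywords.* Linear complementarity problem, interior-point method, kernel function, large update, iteration bound.

## 1. Introduction

Given a $P_*(\kappa)$-matrix $M\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with

$$s=Mx+b,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1.1}$$

This model contains the optimality conditions of linear optimization (LO) and of convex quadratic optimization. Kojima et al. [8] introduced the class $P_*(\kappa)$ and developed interior-point methods (IPMs) for it. Peng et al. [12] used self-regular functions to obtain large-update IPMs for LO with $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. Bai et al. [3] simplified the analysis by means of eligible kernel functions. Their scheme was carried over to $P_*(\kappa)$-LCPs by Cho and Kim [4], and for whole classes of kernels by El Ghami and Steihaug [7] and by Lesaja and Roos [9].

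Better bounds are available for other algorithms. Ai and Zhang [1] removed the factor $\log n$ for a wide-neighborhood method for monotone LCPs, and Touil and Fathi-Hafshejani [13] report a kernel for LO that bridges the gap between large and small updates. Recently, Ma et al. [11] gave a simple analysis of a short-step method and improved the dependence on $\kappa$.

This paper concerns the algorithm of Derbal and Kebbiche [6], which uses their kernel function from [5],

$$\psi(t)=\frac{t^2-1-\log t}{2}+\frac{e^{t^{-q}-1}-1}{2q},\qquad t>0,\quad q\ge1. \tag{1.2}$$

For large updates, the default step size and a strictly feasible start within the proximity threshold, their main result [6, Theorem 5.2] is the iteration bound

$$O\Big((1+2\kappa)\,q\sqrt n\,(\log\sqrt n)^{\frac{q+1}{q}}\log\frac n\epsilon\Big). \tag{1.3}$$

Their proof follows the scheme of [3, 4, 9], which is the simplest earlier route to (1.3) that we know. It checks the eligibility conditions, estimates three inverse functions, and invokes the growth theorem of [3]. It then reaches the decrease of the barrier function through a differential inequality in the step size and an implicitly defined maximal step. Most of these results are quoted from other papers.

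We prove (1.3) from elementary calculus and linear algebra. The plan is the usual one: bound the growth of the barrier function, bound its decrease, and count. However, the chain of step-size lemmas is replaced by one scalar inequality (Lemma 3.2), and the growth theorem by a monotonicity observation (Lemma 3.3).

Several ingredients are known, and we prove them again where they are needed. Lemma 2.1 goes back to [8] (see also [4]), and Lemma 3.1 is standard [3, 12]. The device in Lemma 3.3 is familiar from the analysis of finite barriers [2]. In Lemma 3.2 we bound the second derivative by its value where the slope is twice the current gradient norm. This idea appears in the work of Li et al. on gradient methods [10, Lemma 3.3 and Remark 3.4], and our estimate of that value follows the calculation in [6, Lemma 4.7].

It is also asserted in [6, Remark 5.1] that the choice $q=\log\log\sqrt n$ turns (1.3) into $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$. That substitution leaves an extra factor $\log\log n$, and we show that no choice of $q$ removes it for the default step size. We then prove the asserted bound, under the same assumptions, for a longer step.

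Section 2 describes the algorithm, and Section 3 treats the kernel function. Section 4 analyzes the default step, and Section 5 completes the proof of (1.3). Section 6, which is not needed for that proof, deals with the choice of $q$. Section 7 concludes.

Products, quotients, powers and inequalities of vectors are understood componentwise. We write $\mathbf e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. In asymptotic statements $n\ge2$ and $0<\epsilon\le1$, and the implied constants do not depend on $n$, $q$, $\kappa$ or $\epsilon$.

## 2. Preliminaries

**Definition 2.1** ([8]). Let $\kappa\ge0$. We call $M$ a $P_*(\kappa)$-matrix if, for every $z\in\mathbb R^n$,

$$z^TMz\ge-4\kappa\sum_{i=1}^n\max\{z_i(Mz)_i,0\}.$$

A pair $(x,s)$ is *strictly feasible* if $s=Mx+b$ and $x,s>0$. For such a pair and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\frac12\|\nabla\Psi(v)\|.$$

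The search direction $(\Delta x,\Delta s)$ is defined by the linear system

$$\Delta s=M\Delta x,\qquad d_x+d_s=-\nabla\Psi(v),\qquad\text{where}\quad d_x=\frac{v\Delta x}{x},\quad d_s=\frac{v\Delta s}{s}. \tag{2.1}$$

A step of size $\alpha$ preserves the equation $s=Mx+b$ and leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. The new pair is therefore strictly feasible when $v+\alpha d_x>0$ and $v+\alpha d_s>0$, and then

$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{2.2}$$

**Lemma 2.1.** *If $M$ is a $P_*(\kappa)$-matrix, then (2.1) has a unique solution, and*

$$\|d_x\|^2+\|d_s\|^2\le4(1+2\kappa)\delta^2.$$

*Proof.* Whenever $\Delta s=M\Delta x$, we have $d_xd_s=\Delta x\,(M\Delta x)/\mu$. Since $4d_xd_s\le(d_x+d_s)^2$, Definition 2.1 gives $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$. Hence

$$\|d_x\|^2+\|d_s\|^2=\|d_x+d_s\|^2-2d_x^Td_s\le(1+2\kappa)\|d_x+d_s\|^2.$$

This gives the estimate. It also shows that the homogeneous version of the square system (2.1) has only the zero solution. □

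The default step size of [6, (4.5)] is

$$\tilde\alpha=\frac1{(1+2\kappa)H},$$

where

$$H=H(\delta)=1+(2q+1)(1+4\delta)L^{1+1/q},\qquad L=L(\delta)=1+\log(2+8\delta). \tag{2.3}$$

The input conditions below are assumed from now on. They are those of [6], where $\tau\ge1$ is imposed in Remark 3.1.

> **Algorithm 1.**
>
> *Input:* a $P_*(\kappa)$-LCP; parameters $q\ge1$, $\tau\ge1$, $0<\theta<1$, $\epsilon>0$; a strictly feasible pair $(x,s)$ with $\Psi(\sqrt{xs})<\tau$.
>
> Set $\mu:=1$. While $n\mu>\epsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$ and recompute $v$.
> 2. While $\Psi(v)\ge\tau$, perform an *inner iteration*: solve (2.1), set $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$, and recompute $v$.

Unless stated otherwise, $\alpha=\tilde\alpha$. The number of iterations means the total number of inner iterations.

## 3. Properties of the kernel function

Let $B(t)=\frac12t^{-q-1}e^{t^{-q}-1}$, a positive decreasing function. Then

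$$\psi'(t)=t-\frac1{2t}-B(t),\qquad \psi''(t)=1+\frac1{2t^2}+\Big(\frac{q+1}{t}+\frac q{t^{q+1}}\Big)B(t). \tag{3.1}$$

Thus $\psi(1)=\psi'(1)=0$, $\psi'(t)\to-\infty$ as $t\to0^+$, and $\psi''$ is decreasing and larger than $1$.

**Lemma 3.1.** *For all $t,t_1,t_2>0$,*

(a) $\psi(\sqrt{t_1t_2})\le\frac12\big(\psi(t_1)+\psi(t_2)\big)$;

(b) $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$.

*Proof.* The functions $e^{2z}$, $-z$ and $\exp(e^{-qz}-1)$ are convex in $z$. Hence $\psi(e^z)$ is convex, which gives (a). Since $\psi''\ge1$, Taylor's formula at $1$ gives the left inequality in (b). Taylor's formula at $t$ gives the right one:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.\qquad\square$$

The next inequality is the main tool.

**Lemma 3.2.** *Let $t,\delta>0$ satisfy $|\psi'(t)|\le2\delta$, and let $H,L$ be as in (2.3). Then $t\ge L^{-1/q}$. If $|h_1|,|h_2|\le2\delta/H$, then $t+h_1$ and $t+h_2$ are positive, and*

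$$\psi\Big(\sqrt{(t+h_1)(t+h_2)}\Big)\le\psi(t)+\frac12\psi'(t)(h_1+h_2)+\frac H4\,(h_1^2+h_2^2).$$

*Proof.* Choose $r\in(0,1)$ with $\psi'(r)=-4\delta$. By (3.1),

$$\frac1{2r}+B(r)=r+4\delta\le1+4\delta.$$

In particular $e^{r^{-q}-1}\le2B(r)\le2+8\delta$, that is, $r^{-q}\le L$. Consequently

$$\psi''(r)\le1+\frac{2q+1}{r^{q+1}}\Big(\frac1{2r}+B(r)\Big)\le H,$$

and so $\psi''\le H$ on $[r,\infty)$.

As $\psi'(t)>\psi'(r)$, we have $t>r\ge L^{-1/q}$ and

$$2\delta\le\psi'(t)-\psi'(r)\le H(t-r).$$

Therefore $t+h_j\ge r$ for $j=1,2$, and Taylor's formula yields

$$\psi(t+h_j)\le\psi(t)+\psi'(t)h_j+\frac H2h_j^2.$$

Average these two inequalities and apply Lemma 3.1(a). □

### 3.1. Growth of the barrier function after an update

**Lemma 3.3.** *If $\Psi(v)\le\tau$, then $\|v\|\le\sqrt n+\sqrt{2\tau}$ and*

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\Psi_0:=\frac{n\theta+2\tau+2\sqrt{2n\tau}}{2(1-\theta)}.$$

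*Proof.* Lemma 3.1(b) gives $\|v-\mathbf e\|\le\sqrt{2\tau}$, and the first claim follows. By (3.1), the function $\psi(t)-t^2/2$ is decreasing. Hence

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\Psi(v)+\frac{\theta\|v\|^2}{2(1-\theta)}\le\frac{n\theta+2\tau+2\theta\sqrt{2n\tau}}{2(1-\theta)}\le\Psi_0.\qquad\square$$

## 4. The default step size

**Lemma 4.1.** *Let $(x,s)$ be strictly feasible, with $\delta>0$. Every step of size $0<\alpha\le\tilde\alpha$ preserves strict feasibility and satisfies*

$$\Psi(v_+)\le\Psi(v)-\alpha\delta^2.$$

*Proof.* We have $|\psi'(v_i)|\le2\delta$ for every $i$. By Lemma 2.1, each component of $\alpha d_x$ and $\alpha d_s$ has absolute value at most $2\alpha\sqrt{1+2\kappa}\,\delta\le2\delta/H$. So Lemma 3.2 applies with $t=v_i$, $h_1=\alpha(d_x)_i$ and $h_2=\alpha(d_s)_i$, and the new pair is strictly feasible. Summing over $i$ and using (2.1), (2.2) and Lemma 2.1, we obtain

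$$\Psi(v_+)\le\Psi(v)-2\alpha\delta^2+\alpha^2(1+2\kappa)H\delta^2\le\Psi(v)-\alpha\delta^2.\qquad\square$$

## 5. Iteration complexity

Put

$$C=1+(2q+1)(1+2\sqrt2)\Big[1+\log\big(2+4\sqrt{2\Psi_0}\big)\Big]^{\frac{q+1}{q}}.$$

The following bound is exactly that of [6, Lemma 5.3].

**Lemma 5.1.** *Each outer iteration contains at most $4(1+2\kappa)C\sqrt{\Psi_0}$ inner iterations.*

*Proof.* Write $\Psi$ and $\Psi_+$ for the values before and after an inner iteration. Lemmas 3.3 and 4.1 give $1\le\Psi\le\Psi_0$, and Lemma 3.1(b) gives $\delta\ge\sqrt{\Psi/2}\ge1/\sqrt2$. The function

$$\frac{H(\delta)}{\delta^2}=\frac1{\delta^2}+(2q+1)\Big(4+\frac1\delta\Big)\frac{L(\delta)^{1+1/q}}{\delta} \tag{5.1}$$

is decreasing for $\delta\ge1/\sqrt2$. Indeed, $L>2$ and $L'<1/\delta$ on this range, so the last fraction has logarithmic derivative $(1+\frac1q)\frac{L'}{L}-\frac1\delta<0$.

Also $H(\sqrt{\Psi/2})\le C\sqrt\Psi$, because $1\le\Psi\le\Psi_0$. Lemma 4.1 now gives

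$$\Psi-\Psi_+\ge\frac{\delta^2}{(1+2\kappa)H(\delta)}\ge\frac{\Psi/2}{(1+2\kappa)H(\sqrt{\Psi/2})}\ge\frac{\sqrt\Psi}{2(1+2\kappa)C}.$$

Since

$$\sqrt\Psi-\sqrt{\Psi_+}\ge\frac{\Psi-\Psi_+}{2\sqrt\Psi}, \tag{5.2}$$

each inner iteration lowers $\sqrt\Psi\in[0,\sqrt{\Psi_0}]$ by at least $1/(4(1+2\kappa)C)$. □

**Theorem 5.1.** *Under the input conditions of Algorithm 1, let $\epsilon<n$. With the default step size, the algorithm stops after at most*

$$4(1+2\kappa)\,C\sqrt{\Psi_0}\,\Big\lceil\frac1\theta\log\frac n\epsilon\Big\rceil$$

*iterations. Its output is an $\epsilon$-approximate solution, in the sense that it is strictly feasible with $n\mu\le\epsilon$ and $\Psi(v)<\tau$. In particular,*

$$x^Ts\le\big(1+\sqrt{2\tau/n}\big)^2\epsilon.$$

*If $\theta\in(0,1)$ is fixed and $\tau=O(n)$, the number of iterations is*

$$O\Big((1+2\kappa)\,q\sqrt n\,(\log\sqrt n)^{\frac{q+1}{q}}\log\frac n\epsilon\Big).$$

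*Proof.* The iterates are well defined and strictly feasible by Lemmas 2.1 and 4.1. After $j$ outer iterations, $n\mu=n(1-\theta)^j\le ne^{-\theta j}$. Hence there are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ outer iterations, and Lemma 5.1 gives the explicit bound. The estimate of $x^Ts=\mu\|v\|^2$ follows from Lemma 3.3.

For fixed $\theta$ and $\tau=O(n)$, we have $\Psi_0=O(n)$. Thus $C=O\big(q(\log\sqrt n)^{(q+1)/q}\big)$, uniformly in $q$ because the exponent is at most $2$. □

This contains [6, Theorem 5.2], which is the case $\tau=O(\sqrt n)$.

## 6. The choice of the parameter $q$

### 6.1. Sharpness for the default step size

**Proposition 6.1.** *Let $M$ be the identity matrix, $b=0$, $\kappa=0$, $\tau=\sqrt n$, $n\ge36$ and $\epsilon\le1$. For all $q\ge1$ and $\theta\in(0,1)$, Algorithm 1 with the default step size, started at $x=s=\mathbf e$, takes at least*

$$\frac18\,q\sqrt n\,(\log n)^{1+1/q}\log\frac n\epsilon$$

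*iterations.*

*Proof.* We claim that $x=s$ and $v=t\mathbf e$, for some $t\ge1$, throughout the run. This holds initially and is preserved by updates of $\mu$. In an inner iteration $d_x=d_s=-\frac12\psi'(t)\mathbf e$, so $t$ becomes $t_+=t-\psi'(t)/(2H)$. Since $0\le\psi'(t)\le\psi''(1)(t-1)$ and $\psi''(1)=q+2\le H$, we have $t_+\ge1$. The claim follows.

In each inner iteration $\delta=\frac12\sqrt n\,\psi'(t)\ge\sqrt{\tau/2}$, so $L\ge\frac14\log n$. Thus $\log x_1$ falls by

$$\log t-\log t_+\le t-t_+=\frac\delta{\sqrt n\,H}\le\frac1{8q\sqrt n\,L^{1+1/q}}\le\frac2{q\sqrt n\,(\log n)^{1+1/q}}.$$

At termination $nx_1^2=x^Ts\le6\epsilon$, by Theorem 5.1. The total fall of $\log x_1$ is therefore at least $\frac12\log\frac n{6\epsilon}\ge\frac14\log\frac n\epsilon$. □

**Remark 6.1.** The inequality $e^u\ge u$ gives $q(\log n)^{1/q}\ge\log\log n$. Hence, with the default step size, the bound asserted in [6, Remark 5.1] fails for every choice of $q$.

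### 6.2. A longer step size

We keep the kernel and the search direction, and take the step size

$$\hat\alpha=\sqrt L\,\tilde\alpha.$$

**Lemma 6.1.** *If $t>0$ and $|\psi'(t)|\le2\delta$, then $t\psi'(t)=c\cdot(t^2-1)$ for some $c$ with $1\le c\le1+q(1+4\delta)$.*

*Proof.* For $t=1$ take $c=1$. Otherwise put $y=t^{-q}$ and $E=ye^{y-1}$. Then $t\psi'(t)=t^2-\frac12-\frac12E$, so

$$c=1+\frac{1-E}{2(t^2-1)}\ge1.$$

If $t>1$, then $E\ge y^2=(t^2)^{-q}\ge1-q(t^2-1)$, and hence $c\le1+q/2$. If $t<1$, then

$$\frac1E\ge\frac{2-y}{y}=2t^q-1\ge1-2q(1-t)\ge1-2q(1-t^2).$$

This gives $c\le1+qE$, where $E=2t^2-1-2t\psi'(t)\le1+4\delta$. □

**Lemma 6.2.** *Let $(x,s)$ be strictly feasible, with $\Psi(v)\ge1$. The step of size $\hat\alpha$ preserves strict feasibility and satisfies*

$$\Psi(v_+)\le\Psi(v)-\frac{\tilde\alpha}9\Big(\delta^2+\sqrt L\,\Psi(v)\Big).$$

*Proof.* We use $\delta\ge1/\sqrt2$, $H\ge12\delta L^{1+1/q}$, and the bound $v_i\ge L^{-1/q}$ from Lemma 3.2. By Lemma 2.1, the components of $\hat\alpha d_x$ and $\hat\alpha d_s$ have absolute value at most $2\delta\sqrt L/H<L^{-1/q}$. This proves strict feasibility.

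Let $g=\nabla\Psi(v)$ and put

$$\sigma=2\hat\alpha-\frac{\tilde\alpha}2,\qquad z=\frac{2\hat\alpha^2d_xd_s}{v},\qquad h=z-\frac{\tilde\alpha}2g.$$

By (2.1) and (2.2),

$$v_+^2=v^2-\hat\alpha vg+\hat\alpha^2d_xd_s=\tfrac12(v^2-\sigma vg)+\tfrac12v(v+h). \tag{6.1}$$

The function $w\mapsto\psi(\sqrt w)$ is convex on $(0,\infty)$, since $w$, $-\log w$ and $\exp(w^{-q/2}-1)$ are convex. We may therefore estimate the two halves of (6.1) separately.

For the first half, Lemma 6.1 gives numbers $c_i\ge1$ with

$$v_i^2-\sigma v_ig_i=(1-\sigma c_i)v_i^2+\sigma c_i,\qquad 2c_i\le(2q+1)(1+4\delta)\le H/L.$$

As $\hat\alpha\le\sigma\le2\sqrt L/H$, we have $\hat\alpha\le\sigma c_i\le1$. Thus $v_i^2-\sigma v_ig_i$ is a convex combination of $v_i^2$ and $1$. Since $\psi(1)=0$,

$$\Psi\big(\sqrt{v^2-\sigma vg}\big)\le(1-\hat\alpha)\Psi(v). \tag{6.2}$$

For the second half, Lemma 2.1 gives

$$\|z\|\le L^{1/q}\hat\alpha^2\big(\|d_x\|^2+\|d_s\|^2\big)\le\frac{4\tilde\alpha\delta^2L^{1+1/q}}{H}\le\frac{\tilde\alpha\delta}3.$$

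Because $\|g\|=2\delta$, it follows that $\|h\|\le\frac43\tilde\alpha\delta\le2\delta/H$ and $g^Th\le-\frac43\tilde\alpha\delta^2$. Apply Lemma 3.2 in each coordinate, with one increment equal to zero and the other equal to the corresponding component of $h$. We obtain $v+h>0$ and, using $H\tilde\alpha\le1$,

$$\Psi\big(\sqrt{v(v+h)}\big)\le\Psi(v)-\tfrac23\tilde\alpha\delta^2+\tfrac49\tilde\alpha\delta^2=\Psi(v)-\tfrac29\tilde\alpha\delta^2. \tag{6.3}$$

Averaging (6.2) and (6.3) gives $\Psi(v_+)\le\Psi(v)-\frac12\hat\alpha\Psi(v)-\frac19\tilde\alpha\delta^2$, which implies the claim. □

**Theorem 6.1.** *Under the input conditions of Algorithm 1, let $\theta\in(0,1)$ be fixed and $\tau=O(n)$. With the step size $\hat\alpha$, the algorithm returns an $\epsilon$-approximate solution within*

$$O\Big((1+2\kappa)\,q\sqrt n\,(\log n)^{\frac34+\frac1q}\log\frac n\epsilon\Big)$$

*iterations.*

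*Proof.* Put $L_0=L(\Psi_0)$ and $D=qL_0^{3/4+1/q}$. By Lemmas 3.3 and 6.2, each inner iteration starts with $1\le\Psi\le\Psi_0$. For $\delta\ge1/\sqrt2$, formula (2.3) gives $H\le24q\delta L^{1+1/q}$.

If $\delta\le\Psi_0$, the arithmetic-geometric mean inequality yields

$$\frac{\delta^2+\sqrt L\,\Psi}{H}\ge\frac{2\delta L^{1/4}\sqrt\Psi}{H}\ge\frac{\sqrt\Psi}{12D}.$$

If $\delta>\Psi_0$, the monotonicity of (5.1) and the bound $L_0\le2+8\Psi_0\le16\Psi_0^2$ yield

$$\frac{\delta^2}{H(\delta)}\ge\frac{\Psi_0^2}{H(\Psi_0)}\ge\frac{\Psi_0}{24DL_0^{1/4}}\ge\frac{\sqrt\Psi}{48D}.$$

In both cases, Lemma 6.2 and (5.2) show that $\sqrt\Psi$ falls by at least $1/(864(1+2\kappa)D)$. So each outer iteration contains at most $864(1+2\kappa)D\sqrt{\Psi_0}$ inner iterations. Since $\Psi_0=O(n)$, we finish as in Theorem 5.1. □

**Remark 6.2.** With the step size $\hat\alpha$, the choice $q=4$ gives $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ iterations, the bound announced in [6]. The choice $q=\log\log\sqrt n$ made there is admissible for $n\ge230$ and satisfies $(\log n)^{1/q}\le2e$. With $\hat\alpha$, it gives the smaller bound

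$$O\Big((1+2\kappa)\sqrt n\,(\log n)^{3/4}\log\log n\,\log\frac n\epsilon\Big).$$

## 7. Conclusion

The iteration bound of Derbal and Kebbiche follows by summing one scalar Taylor inequality over the coordinates and tracking $\sqrt\Psi$. The matrix $M$ enters the proof only through Lemma 2.1. For the default step size, the dependence on $n$, $q$ and $\epsilon$ is sharp. The same scalar inequality shows that a step longer by the factor $\sqrt L$ improves the large-update bound by a factor $(\log n)^{1/4}$. We leave open whether another step size removes the remaining power of $\log n$ for this kernel function.
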